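\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,parskip}
\newcommand{\Quad}{\mathbb X}
\newcommand{\Pairs}{\mathbb O}
\newcommand{\Cost}{\mathfrak C}
\newcommand{\Ah}{\mathtt A}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}\newtheorem{example}{Example}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{A sharp time--memory tradeoff for single-pass\\ assembling in Isogeometric Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Localized sum factorization forms the Gauss quadrature matrix of a $d$-variate
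spline space of order $p$ and dimension $N$ in $O(p^{d+2}N)$ operations. We ask
how far this can be improved with limited local memory. We consider exact
algorithms that hold $S$ real numbers and can only add to the global matrix. The
splines are maximally smooth and of large order, and the mesh is uniform with at
least $2p$ elements per direction. If an algorithm reads the coefficient once per
node, or writes each entry once, then it needs $\Omega(p^{3d}N/S)$ operations,
whatever spline identities it uses. This bound is attained for all $S$ between a
constant and $p^{2d-2}$. The cost $p^{d+2}N$ is the end point of this range, and
so is optimal among such algorithms for its memory. If accesses may be repeated,
the same cost is possible for $d\ge2$ with memory $O(p^{2d-4})$. This is optimal
among algorithms that only rearrange sums and products.
\end{abstract}
\end{frontmatter}

\section{Introduction}

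Isogeometric Analysis~\cite{HCB} discretizes partial differential equations with
smooth splines, and forming its matrices is expensive. Let $p$ be the spline
order, $d$ the dimension and $N$ the number of unknowns. With $p^d$ Gauss nodes
per element, a loop over all nodes and all pairs of active functions costs
$p^{3d}N$ operations. The result has only about $p^dN$ non-zero entries.

\emph{Sum factorization} computes the same matrix faster. Antol\'in, Buffa,
Calabr\`o, Martinelli, and Sangalli~\cite{ABCMS} reached $p^{2d+1}N$ by working on
elements. Bressan and Takacs~\cite{BT} reached $p^{d+2}N$. To save memory and to
work in parallel, they localize their method to boxes, and they study how small
the boxes may be. Their analysis concerns one algorithm. It leaves open whether
another one, based for example on spline recurrences or on fast polynomial
arithmetic, could be equally local and faster.

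\emph{Weighted quadrature}~\cite{CST,HSTCH}, \emph{interpolation and
look-up}~\cite{PJG} and \emph{low rank methods}~\cite{MJKL,RS} modify the
quadrature or the coefficient, so in general they produce another matrix. The
usual benchmark in this literature is the number of non-zero entries. We know of
no stronger lower bound for isogeometric assembling.

\emph{Time--space tradeoffs} for linear maps go back to Grigoriev, Tompa, Yesha,
and Abrahamson~\cite{Gri,Tom,Yes,Abr}; see~\cite{BKW} for a recent account. They
apply when a large family of submatrices has high rank, as for Fourier and random
matrices. Communication bounds in the tradition of Hong and Kung~\cite{HK},
including those for tensor contractions in~\cite{ABGKR}, restrict instead which
sums and products are formed.

In this article, we determine the price of localization. An algorithm has $S$ real
registers and can add numbers to the global matrix, which it cannot read. We call
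it \emph{single-pass} if it reads the coefficient at most once per node, as element
loops and the algorithms of~\cite{BT} do, or if it writes each entry at most once,
as row loops do. For maximally smooth splines of large order on uniform meshes
with at least $2p$ elements per direction, the least cost of an exact single-pass
algorithm has order
\[
   p^{3d}N/S\qquad\text{for } S_0(d)\le S\le p^{2d-2}.
\]
The naive loop lies at one end of this curve and localized sum factorization at
the other. The lower bound allows subtraction, division, branching and unlimited
precomputation. For algorithms that are not single-pass, we show that a cost of
order $p^dN$ requires $S\gtrsim p^{2d}$, the size of a macro-element matrix. We
also construct such algorithms that lie below the single-pass curve.

The passage from ranks to tradeoffs follows the works above and Bazzi and
Mitter~\cite{BM}. The new part is the rank estimate. Total positivity controls
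the matrix of values of B-splines, but assembling involves their \emph{products},
and about $p^2$ of these lie, on each element, in a space of dimension $2p-1$. We
prove two uncertainty principles for such products. The first applies the
low-degree test of Polishchuk and Spielman~\cite{PS} to the jumps of B-splines.
The second combines zero counting with the stability of cardinal interpolation.

Section~\ref{sec:model} fixes the problem and the cost model, and
Section~\ref{sec:upper} gives the algorithms. In Section~\ref{sec:lower}, we state
the lower bounds and reduce them to univariate estimates, which are proved in
Section~\ref{sec:splines}. Section~\ref{sec:repeat} treats repeated accesses, and
Section~\ref{sec:concl} discusses the scope of the results.

\section{Bilinear forms and the cost model}\label{sec:model}

The domain is $[0,K]^d$ with $K\ge 2p$, divided into unit elements. In each
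direction we use the B-splines $\phi_i$ of order $p$ (degree $p-1$) on the open
knot vector with simple interior knots. Thus $N=(K+p-1)^d\eqsim K^d$. The constants
hidden in $\lesssim$, $\gtrsim$ and $\eqsim$ depend only on $d$.

The quadrature is a tensor product, $\Quad=\Quad_1\times\dots\times\Quad_d$. Each
$\Quad_\delta$ has $p$ distinct nodes in the interior of every element, with
non-zero weights $\omega_\delta$. Gauss quadrature is one admissible choice. For a
fixed $\theta\in\{0,1\}^d$, we assemble the matrix $\Ah$ of
\begin{equation}\label{eq:form}
  \mathtt a(u,v)=\sum_{\mathbf x\in\Quad}\omega(\mathbf x)\,\F(\mathbf x)\,
  \partial^\theta u(\mathbf x)\,\partial^\theta v(\mathbf x).
\end{equation}
Let $\Pairs_\delta$ be the set of index pairs $o=(i,j)$ with $|i-j|<p$. We regard
$\Ah$ as a vector indexed by $\Pairs_1\times\dots\times\Pairs_d$. Then
\begin{equation}\label{eq:W}
  \Ah=(W_1\otimes\dots\otimes W_d)\,\F,\qquad
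  W_\delta(o,x)=\omega_\delta(x)\,\phi_i^{(\theta_\delta)}(x)\,\phi_j^{(\theta_\delta)}(x).
\end{equation}

An \emph{algorithm} for a given discretization is a finite computation tree acting
on $S$ real registers. The registers and the matrix are initially zero. The
instructions are:
\begin{itemize}
\item \emph{load:} copy one value $\F(\mathbf x)$ into a register;
\item \emph{update:} add the content of a register to one entry of $\Ah$;
\item \emph{compute:} apply $+,-,\times$ or $/$ to registers or arbitrary real constants;
\item \emph{branch} on the sign of a register.
\end{itemize}
The result must be exact for all $\F$ in some non-empty open subset of
$\mathbb R^\Quad$, for instance for all positive $\F$. We write $L$, $U$ and
$\Cost$ for the worst-case numbers of loads, of updates and of all instructions.
Data that do not depend on $\F$, such as tables of basis functions, are free. All
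storage that depends on $\F$ and is read back counts towards $S$.

An algorithm is \emph{node-wise} if it loads each $\F(\mathbf x)$ at most once, and
\emph{entry-wise} if it updates each entry at most once. It is \emph{single-pass}
if it is of either type. No order of the nodes or entries is prescribed.

\begin{example}[Second-order problems]
The choice $\theta=0$ gives the mass matrix. A second-order form on a mapped
domain is a sum of terms $\F_{\theta,\eta}\,\partial^\theta u\,\partial^\eta v$. Suppose an
algorithm accepts an open set of symmetric coefficient matrices
$(\F_{\theta,\eta})$, and freeze all coefficients except one diagonal coefficient.
It then computes~\eqref{eq:W} plus a constant matrix. The bounds of
Section~\ref{sec:lower} use only the derivative with respect to $\F$, so they
apply to it.
\end{example}

\begin{example}[Parallel assembling]
In~\cite[Section~4]{BT}, execution units interact only through updates. Such units
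can be run one after another. Our bounds therefore hold for their total work, with
$S$ the memory of one unit.
\end{example}

\section{Tiled sum factorization}\label{sec:upper}

\subsection{Formulation of the algorithms}

We combine the recursion of~\cite[Algorithm~1]{BT} with tiling and loop fusion,
which are standard ways to save memory in tensor contractions, cf.~\cite{Coc}. Fix
integers $1\le s_\delta\le p^2$ and put $s=s_1\cdots s_d$.

For the node-wise algorithm, cut $\Quad_\delta$ into groups $X_\delta$ of $s_\delta$
consecutive nodes; the last group may be shorter. A group meets at most $p+1$
elements. So the set $O_\delta$ of pairs that are active on it has at most $4p^2$
members. For each tile $X_1\times\dots\times X_d$, we load the values of $\F$ into
an array $G$ and call \textsc{Scatter}$(1,G)$.

For the entry-wise algorithm, cut $\Pairs_\delta$ into groups $O_\delta$ of
$s_\delta$ lexicographically consecutive pairs. A group involves at most $p+1$
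consecutive first indices. So the set $X_\delta$ of nodes in the corresponding
supports has at most $2p^2$ members. For each tile $O_1\times\dots\times O_d$, we
add the array \textsc{Gather}$(1)$ to the matrix.

\begin{algorithm}[H]
\caption{Sum factorization on one tile}\label{alg}
\begin{algorithmic}[1]
\Procedure{Scatter}{$\delta,G,o_1,\dots,o_{\delta-1}$}
\State \textbf{if} $\delta=d+1$ \textbf{then} add $G$ to $\Ah(o_1,\dots,o_d)$ and \textbf{return}
\ForAll{$o_\delta\in O_\delta$}
\State $G'\gets\sum_{x\in X_\delta}W_\delta(o_\delta,x)\,G(x,\cdot)$
\State \textsc{Scatter}$(\delta+1,G',o_1,\dots,o_\delta)$
\EndFor
\EndProcedure
\Procedure{Gather}{$\delta,x_1,\dots,x_{\delta-1}$}
\State \textbf{if} $\delta=d+1$ \textbf{then return} $\F(x_1,\dots,x_d)$
\State $G\gets0$
\ForAll{$x_\delta\in X_\delta$}
\State $G'\gets$ \textsc{Gather}$(\delta+1,x_1,\dots,x_\delta)$
\State $G(o,\cdot)\gets G(o,\cdot)+W_\delta(o,x_\delta)\,G'$ for all $o\in O_\delta$
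\EndFor
\State \textbf{return} $G$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}

\begin{proposition}\label{prop:upper}
There is a constant $S_0=S_0(d)$ with the following property. For
$S_0\le S\le p^{2d}$, there are a node-wise and an entry-wise algorithm with $S$
registers and
\[
  L+U\lesssim\frac{p^{3d}N}{S},\qquad
  \Cost\lesssim\frac{p^{3d}N}{\min\{S,p^{2d-2}\}}.
\]
\end{proposition}

\begin{proof}
Level $\delta$ of either recursion keeps one array of size $s_\delta\cdots s_d$, so
$\lesssim s$ registers suffice. There are $\lesssim p^dN/s$ tiles, and each needs
$\lesssim p^{2d}$ loads and updates. The work on one tile is
\[
  \lesssim\sum_{\delta=1}^d p^{2\delta}s_\delta\cdots s_d\le d\,p^{2d}s_d .
\]
Hence $L+U\lesssim p^{3d}N/s$ and $\Cost\lesssim p^{3d}N/(s_1\cdots s_{d-1})$.
Starting from $s_\delta=1$, increase $s_1,s_2,\dots$ in turn as far as the memory
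and the bound $p^2$ permit. This gives $s\eqsim S$ and
$s_1\cdots s_{d-1}\eqsim\min\{S,p^{2d-2}\}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Statement of the bounds}

In this subsection we assume the setting of Section~\ref{sec:model} and
$p\ge p_0$, where $p_0$ is an absolute constant.

\begin{theorem}\label{thm:main}
Consider an algorithm with $S$ registers, and let $\rho\ge1$ be an integer.
\begin{itemize}
\item[(a)] If each $\F(\mathbf x)$ is loaded at most $\rho$ times, then
$U\gtrsim p^dN\,(p^{2d}/S)^{1/\rho}$.
\item[(b)] If each entry is updated at most $\rho$ times, then
$L\gtrsim p^dN\,(p^{2d}/S)^{1/\rho}$.
\item[(c)] In every case, $T=2+(L+U)/(p^dN)$ satisfies
$T\log T\gtrsim\log(p^{2d}/S)$.
\end{itemize}
\end{theorem}

The case $\rho=1$ and Proposition~\ref{prop:upper} give the following.

\begin{corollary}\label{cor:sharp}
Among node-wise algorithms with $S$ registers, and likewise among entry-wise
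ones,
\begin{align*}
  \min\Cost&\eqsim p^{3d}N/S&&\text{for } S_0\le S\le p^{2d-2},\\
  \min(L+U)&\eqsim p^{3d}N/S&&\text{for } S_0\le S\le p^{2d}.
\end{align*}
\end{corollary}

\begin{example}[Macro-elements]
Run~\cite[Algorithm~1]{BT} on boxes of $p\times\dots\times p\times1$ elements, and
let its outermost loop add directly to the global matrix. The largest local array
is then a $(d-1)$-variate matrix. The algorithm is node-wise, with
$S\eqsim p^{2d-2}$ and $\Cost\eqsim p^{d+2}N$. By Theorem~\ref{thm:main}, no
single-pass algorithm lowers the order of one of these quantities without raising
the order of the other.
\end{example}

\begin{example}[The memory of one element]
Let $d\ge2$ and $S\eqsim p^d$, which holds the coefficient on one element. The
optimal single-pass cost is $p^{2d}N$. This is a factor $p$ below the cost of
per-element sum factorization.
\end{example}

\begin{example}[Cost proportional to the output]
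By part~(c), any algorithm with $\Cost\lesssim p^dN$ has $S\gtrsim p^{2d}$. If
$S\le p^{2d-1}$, then any algorithm has $\Cost\gtrsim p^dN\log p/\log\log p$.
\end{example}

\begin{remark}
Theorem~\ref{thm:main} does not follow from the sparsity pattern. Replace the
B-splines in the mass matrix by the indicator functions of their supports. Then
one can sum $\omega\F$ over an element before distributing it. This is node-wise,
with $S\eqsim1$ and $\Cost\eqsim p^{2d}N$.
\end{remark}

\subsection{Reduction to a rank condition}

A \emph{linear scheme} has a state $\mathbf r\in\mathbb R^S$ and an output $g$, both
initially zero. On input $f$, it performs a fixed sequence of steps of the forms
\[
  \mathbf r\gets\Lambda\mathbf r,\qquad
  \mathbf r\gets\mathbf r+f(x)\,\mathbf b\ \ \text{(load)},\qquad
  g(o)\gets g(o)+\mathbf b^\top\mathbf r\ \ \text{(update)},
\]
with constant matrices $\Lambda$ and vectors $\mathbf b$. Suppose it computes
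$g=Wf$. Reverse the sequence, transpose each $\Lambda$, and exchange loads with
updates. The resulting \emph{transposed scheme} computes $W^\top$.

\begin{lemma}\label{lem:lin}
For every algorithm there is a linear scheme for~\eqref{eq:W} that has the same
$S$ and performs the loads and updates of one execution of the algorithm.
\end{lemma}

\begin{proof}
Descend the tree, starting with the open set of valid inputs. At a branch, the
tested quantity is continuous on the current open set. It therefore vanishes
identically, or has a constant non-zero sign on a smaller non-empty open set. So
some path is followed by a non-empty open set of inputs. Along this path the
registers are rational functions of $\F$. Their differentials at one point of the
set evolve by a linear scheme. It computes the differential of~\eqref{eq:W}, which
is the map itself.
\end{proof}

Let $0<\varepsilon,\kappa\le1$. We call $W\in\mathbb R^{O\times X}$
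\emph{$(\varepsilon,\kappa)$-robust} if
\[
  \rank W[O\setminus J,\,I]\ge\kappa\,\#I
  \quad\text{for all } I\subseteq X \text{ and all } J\subseteq O
  \text{ with }\#J\le\varepsilon\,\#O .
\]
Up to transposition, this is a case of the condition used in~\cite{Yes,Abr},
cf.~\cite[Definition~2.2]{BKW}. The next proof adapts the phase argument
of~\cite{BM}.

\begin{lemma}\label{lem:phase}
Let $W$ be $(\varepsilon,\kappa)$-robust, with $1\le\#X\le\#O$. Suppose a linear
scheme for $W$ loads at least half of the inputs at most $\rho$ times each. Then
it performs at least $c\,\#O\,(\#X/S)^{1/\rho}$ updates, where $c>0$ depends only
on $\varepsilon$ and $\kappa$.
\end{lemma}

\begin{proof}
Let $U$ be the number of updates. Taking for $J$ the set of all updated outputs
shows $U>\varepsilon\#O$. If $\varepsilon\#O<\rho$, then
$(\#X)^{1/\rho}\le(\rho/\varepsilon)^{1/\rho}\le2/\varepsilon$, and we are done.

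Otherwise put $u=\lfloor\varepsilon\#O/\rho\rfloor\ge1$. Cut the scheme into
$t=\lceil U/u\rceil$ consecutive phases with at most $u$ updates each. Then
$\rho\le t\le4\rho U/(\varepsilon\#O)$. By the pigeonhole principle, there are
$\rho$ phases and a set $I$ of at least $\#X/\bigl(2\binom t\rho\bigr)$ inputs
that are loaded in no other phase. Let $J$ be the set of outputs updated in these
phases, so $\#J\le\varepsilon\#O$.

For $f$ supported in $I$, require that the state vanishes at the end of each
selected phase. These are $\rho S$ linear conditions. If they hold, the state is
zero throughout all other phases, and $Wf$ is supported in $J$. Hence
$\rank W[O\setminus J,I]\le\rho S$. Using $\binom t\rho\le(et/\rho)^\rho$, we get
\[
  \rho S\ge\kappa\,\#I\ge\frac{\kappa\,\#X}{2}
  \Big(\frac{\varepsilon\,\#O}{4eU}\Big)^{\rho}.
\]
The claim follows because $(2\rho)^{1/\rho}\le2$.
\end{proof}

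\subsection{Reduction to one direction}

For $W\in\mathbb R^{O\times X}$ and $J\subseteq O$, let
$\mathcal K_J=\{f:\supp Wf\subseteq J\}$. We say that $W$ has \emph{property}
$P(\varepsilon_1,\alpha)$ if there is an integer $q\ge1$ such that, whenever
$\#J\le\varepsilon_1\#O$,
\[
  \dim\mathcal K_J\le\alpha q,\qquad
  \#\supp f>q\quad\text{for all } f\in\mathcal K_J\setminus\{0\}.
\]

\begin{lemma}\label{lem:tensor}
A Kronecker product of $d$ matrices with property $P(\varepsilon_1,\alpha)$ is
$(\varepsilon,\kappa)$-robust, where $\varepsilon$ and $\kappa$ depend only on $d$,
$\varepsilon_1$ and $\alpha$.
\end{lemma}

\begin{proof}
We use induction on $d$. The empty product $(1)$ is $(\frac12,1)$-robust. Let
$W'\in\mathbb R^{O'\times X'}$ be $(\varepsilon',\kappa')$-robust and let
$W\in\mathbb R^{O\times X}$ have property $P(\varepsilon_1,\alpha)$. Take
$I\subseteq X'\times X$ and $J\subseteq O'\times O$ with
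$\#J\le\frac12\varepsilon'\varepsilon_1\#O'\#O$. Denote their slices by
$I_y\subseteq X'$ for $y\in X$, and by $J_{o'}\subseteq O$ for $o'\in O'$.

Call $o'$ \emph{heavy} if $\#J_{o'}>\varepsilon_1\#O$. At most
$\frac12\varepsilon'\#O'$ indices are heavy. Order $X$ so that $\#I_y$ is
non-decreasing. If $o'$ is not heavy, call $y$ a \emph{pivot} of $o'$ when it is
the first non-zero position of a vector in $\mathcal K_{J_{o'}}$. Each such $o'$
has at most $\alpha q$ pivots, and none is among the last $q$ positions.

Call $y$ \emph{rare} if it is a pivot of at most $\frac12\varepsilon'\#O'$ indices.
At most $2\alpha q/\varepsilon'$ positions are not rare. The last $q$ positions,
which have the largest slices, are rare. Therefore
\begin{equation}\label{eq:rare}
  \#I\le(1+2\alpha/\varepsilon')\sum_{y\text{ rare}}\#I_y .
\end{equation}

Let $\mathcal V$ be the space of all $F$ supported in $I$ for which
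$(W'\otimes W)F$ is supported in $J$. Let $\mathcal V_y$ consist of the slices
$F(\cdot,y)$ of those $F\in\mathcal V$ whose earlier slices vanish. Then
$\dim\mathcal V=\sum_y\dim\mathcal V_y$. For such an $F$, put
$G=(W'\otimes\mathrm{Id})F$. The vector $G(o',\cdot)$ lies in
$\mathcal K_{J_{o'}}$ and vanishes before $y$. So $G(o',y)=0$ unless $o'$ is heavy
or has the pivot $y$.

For rare $y$, it follows that $W'$ maps $\mathcal V_y$ to vectors supported in a
fixed set of at most $\varepsilon'\#O'$ indices. Thus
$\dim\mathcal V_y\le(1-\kappa')\#I_y$. For the other $y$ we use
$\dim\mathcal V_y\le\#I_y$. By~\eqref{eq:rare}, the rank $\#I-\dim\mathcal V$ is at
least $\kappa'\#I/(1+2\alpha/\varepsilon')$.
\end{proof}

\section{Uncertainty principles for products of B-splines}\label{sec:splines}

We now find a submatrix of $W_\delta$ and a submatrix of $W_\delta^\top$ that have
property $P$. Both have $\eqsim p^2$ rows and columns. The cardinal B-spline of
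order $n$ is
\begin{equation}\label{eq:trunc}
  B_n(x)=\sum_{k=0}^n(-1)^k\binom nk\frac{(x-k)_+^{n-1}}{(n-1)!},
\end{equation}
and its support is $[0,n]$. In this section $\theta\in\{0,1\}$ and
$b_j=B_p^{(\theta)}(\cdot-j)$.

\subsection{From nodes to entries}

Let $p\ge20$, and put
\[
  \ell=\lfloor p/10\rfloor,\qquad q=\lfloor\ell/2\rfloor,\qquad
  R=\{\ell-p,\dots,0\}.
\]
Then $\#R\ge9\ell+1$, and $[0,\ell]\subseteq\supp b_j$ for all $j\in R$. Let $X$
contain $q$ nodes from each element of $[0,\ell]$. We treat $\mu\in\mathbb R^X$ as
a signed measure and write $\mu(f)=\sum_x\mu_xf(x)$.

\begin{proposition}\label{prop:A}
Let $\mu\in\mathbb R^X\setminus\{0\}$. Assume that $\#\supp\mu\le q$, or that $\mu$
annihilates all polynomials of degree at most $2p-2$. Then the matrix
$[\mu(b_ib_j)]_{i,j\in R}$ has more than $\ell^2$ non-zero entries.
\end{proposition}

The proof needs two lemmas. The first rests on total
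positivity~\cite{dB} in the following form. Let $j_1<\dots<j_m$ and
$x_1\le\dots\le x_m$, where a point occurs at most twice and its second occurrence
stands for the first derivative. If $x_k\in(j_k,j_k+p)$ for all $k$, then
$\det[B_p(x_k-j_t)]_{k,t}>0$.

\begin{lemma}\label{lem:sign}
Let $\nu\in\mathbb R^X\setminus\{0\}$ with $\#\supp\nu\le q$. There are no
$j_0<\dots<j_\ell$ in $R$ such that $(-1)^k\nu(b_{j_k})\ge0$ for all $k$. In
particular, $\nu(b_j)=0$ for at most $\ell$ indices $j\in R$.
\end{lemma}

\begin{proof}
Suppose such indices exist, and let $m=2\,\#\supp\nu\le\ell$. Form the
$m\times(m+1)$ matrix of the values and first derivatives of $B_p(\cdot-j_k)$,
$0\le k\le m$, on $\supp\nu$. The minor $\Delta_k$ that omits column $k$ is
positive. The vector $y=(\nu(b_{j_k}))_{k=0}^m$ is a non-trivial combination of
the rows. Hence $y\ne0$ and $\sum_k(-1)^k\Delta_ky_k=0$. This is impossible if all
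$(-1)^ky_k\ge0$.
\end{proof}

The second lemma is a weak form of the bivariate test of Polishchuk and
Spielman~\cite{PS}. We include their resultant argument, which is short for these
parameters.

\begin{lemma}\label{lem:PS}
Let $P_j$ and $Q_i$, for $i,j\in R$, be polynomials of degree at most $\ell$.
Assume $P_j(i)=Q_i(j)$ for all but at most $\ell^2$ pairs $(i,j)$. Then there is a
polynomial $H(s,t)$, of degree at most $2\ell$ in each variable, such that
$P_j=H(\cdot,j)$ for all but at most $\ell$ indices $j$.
\end{lemma}

\begin{proof}
Choose $E\ne0$, of degree at most $\ell$ in each variable, that vanishes at the
exceptional pairs. The array $E(i,j)P_j(i)=E(i,j)Q_i(j)$ is polynomial of degree at
most $2\ell$ along every row and every column. So it is the restriction of a
polynomial $G$ of degree at most $2\ell$ in each variable, and
\[
  G(\cdot,j)=E(\cdot,j)\,P_j,\qquad G(i,\cdot)=E(i,\cdot)\,Q_i .
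\]
Divide $E$ and $G$ by their greatest common divisor. The divisor vanishes
identically on at most $\ell$ lines of each direction. So the identities survive
for all but at most $\ell$ indices $j$, and all but at most $\ell$ indices $i$. It
remains to show that $E$ is now constant, since we can then take $H=G/E$.

Otherwise we may assume, by symmetry, that $m=\deg_sE\ge\deg_tE$ and $m\ge1$.
Consider the square matrix whose rows are the coefficients, with respect to $s$, of
\[
  s^kE\quad(0\le k<2\ell),\qquad s^kG\quad(0\le k<m).
\]
Its determinant is a polynomial in $t$ of degree at most $4m\ell$. It is non-zero
because $E$ and $G$ are coprime. At a surviving index $t=j$, the last $m$ rows are
combinations of the others, since $\deg(s^kP_j)<2\ell$. So the determinant has a
zero of order at least $m$ there. More than $4\ell$ indices survive, which is a
contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:A}]
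First let $\#\supp\mu\le q$, and fix $x_0\in\supp\mu$. By Lemma~\ref{lem:sign},
$b_j(x_0)\ne0$ for at least $\#R-\ell$ indices $j$. For each of them, the lemma
applies to $\nu=b_j\mu$. This gives at least $(\#R-\ell)^2>\ell^2$ non-zero
entries.

Now let $\mu$ annihilate the polynomials of degree at most $2p-2$, and suppose
that at most $\ell^2$ entries are non-zero. For $j\in R$ and $1\le a<\ell$ we have
$(-1)^{a-j}\binom p{a-j}=v_j\,g_a(j)$, where
\[
  v_j=\frac{(-1)^j\,p!}{(\ell-j)!\,(p+j)!},\qquad
  g_a(t)=(-1)^a\prod_{k=a+1}^{\ell}(k-t)\prod_{k=0}^{a-1}(p+t-k).
\]
The polynomials $g_a$ have degree $\ell$. They are linearly independent, because
$g_a(a)\ne0$ and $g_a(k)=0$ for $a<k\le\ell$. By~\eqref{eq:trunc}, on $(0,\ell)$,
\[
  b_j=\pi_j+v_j\sum_{a=1}^{\ell-1}g_a(j)\,\tau_a,\qquad
  \tau_a(x)=\frac{(x-a)_+^{p-1-\theta}}{(p-1-\theta)!},
\]
where $\pi_j$ is a polynomial of degree less than $p$. Since $\mu(\pi_i\pi_j)=0$,
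we obtain $\mu(b_ib_j)=v_iv_j\,(P_j(i)-Q_i(j))$ with
\[
  P_j=\frac1{v_j}\sum_a\mu(\tau_ab_j)\,g_a,\qquad
  Q_i=-\frac1{v_i}\sum_a\mu(\pi_i\tau_a)\,g_a .
\]
Thus Lemma~\ref{lem:PS} applies and provides $H$.

Let $(a,a+1)$ be the last element that meets $\supp\mu$. We have $a\ge1$, because
a non-zero measure on $q$ points cannot annihilate the polynomials in question.
The measure $\nu=\tau_a\mu$ is non-zero and has at most $q$ atoms. Choose a linear
functional on polynomials that equals $1$ on $g_a$ and $0$ on the other $g_{a'}$,
and apply it to $P_j=H(\cdot,j)$. This gives a polynomial $h$ of degree at most
$2\ell$ such that
\begin{equation}\label{eq:osc}
  \nu(b_j)=v_j\,h(j)\qquad\text{for all but at most $\ell$ indices } j\in R.
\end{equation}
The set $R$ contains $4\ell+1$ disjoint pairs $\{j,j+1\}$. Discard the at most
$\ell$ pairs on which~\eqref{eq:osc} fails, and the at most $2\ell$ pairs with
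$h(j)h(j+1)<0$. Since $v_j$ alternates in sign, each remaining pair satisfies
$\nu(b_j)\nu(b_{j+1})\le0$. It thus contains a non-negative and a non-positive
value. Picking one index from each of $\ell+1$ remaining pairs contradicts
Lemma~\ref{lem:sign}.
\end{proof}

\subsection{From entries to nodes}

In this subsection we put $\ell=\lfloor10^{-9}p\rfloor$ and
\[
  \widetilde O=\{0,\dots,\ell-2\}\times\{\ell,\dots,2\ell-2\}.
\]
Let $\widetilde X$ be the set of all $8\ell p$ nodes in
$[\lfloor p/2\rfloor,\lfloor p/2\rfloor+8\ell]$.

\begin{proposition}\label{prop:B}
Let $p$ be sufficiently large and let $c\in\mathbb R^{\widetilde O}\setminus\{0\}$.
Then $f=\sum c_{ij}b_ib_j$ is non-zero at more than $\ell^2$ nodes of
$\widetilde X$. The threshold for $p$ is absolute.
\end{proposition}

\begin{proof}
Let $n=p-\theta$, $\beta_j=B_n(\cdot-j)$ and $z=\lfloor n/8\rfloor\ge p/9$. We
write $C$ for absolute constants. If $\theta=1$, then $b_j=\beta_j-\beta_{j+1}$,
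and taking differences is injective on finitely supported sequences. After
renaming and scaling the coefficients, we therefore have in both cases
\[
  f=\sum_{i=0}^{\ell-1}\sum_{j=\ell}^{2\ell-1}c_{ij}\beta_i\beta_j,\qquad
  \max|c_{ij}|=1 .
\]
The derivative formula and the partition of unity give
$\sum_j|\beta_j^{(k)}|\le2^k$ on every element, for every $k$. By the Leibniz
rule, $|f^{(k)}|\le4^k$. Moreover $f\in C^{n-2}$, and the pieces of
$g=f^{(n-2)}$ have degree at most $n$.

Suppose the claim is false. Cut the $8\ell$ elements into $2\ell$ groups of four
consecutive elements. At least $\ell+1$ groups contain at most $\ell$ nodes with
$f\ne0$. In such a group, $f$ has at least $n-\ell$ zeros inside each element.

\emph{Step 1: zeros of $g$.} We claim that each such group has an inner knot $a$
for which both adjacent pieces of $g$ vanish identically or have at least $2z$
zeros, counted with multiplicity, in their closed elements.

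If $f$ vanishes on one element of the group, take a neighbor in the group. Its
piece of $f$ has a zero of order at least $n-1$ at the common knot, and $n-\ell$
further zeros. Rolle's theorem gives the claim.

Otherwise $f$ has at least $4(n-\ell)$ isolated zeros in the group. By Rolle's
theorem, differentiating a $C^1$ piecewise polynomial lowers the number of
connected components of its zero set by at most one. So the zero set of $g$ in the
group has at least $3n-4\ell>5n/2$ components. A closed element meets at most $n$
of them. Hence at most one of the four elements meets fewer than $n/4$, and the
claim follows.

On the two elements adjacent to $a$ we have $|g^{(2z)}|\le16^n$. For $k\le z$, each
of the two pieces of $g^{(k)}$ has at least $2z-k$ zeros. The error formula of
polynomial interpolation yields, on both elements,
\begin{equation}\label{eq:small}
  |g^{(k)}|\le16^n/z!\qquad(0\le k\le z).
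\end{equation}

\emph{Step 2: the jump at $a$ is small.} Put $D_k=(-1)^k\binom nk$, and define
\[
  \gamma_j(a)=\sum_ic_{ij}D_{a-i}\quad(j\ge\ell),\qquad
  \gamma_i(a)=\sum_jc_{ij}D_{a-j}\quad(i<\ell).
\]
Let the superscripts $\pm$ denote the polynomial pieces to the right and left of
$a$. From~\eqref{eq:trunc},
\[
  f^+-f^-=\frac{(x-a)^{n-1}}{(n-1)!}\sum_{j=0}^{2\ell-1}\gamma_j(a)\,
  \frac{\beta_j^++\beta_j^-}{2}.
\]
Let $\sigma=\sum_j\gamma_j(a)\beta_j$. For $k<z$, the jump of $g^{(k+1)}$ at $a$
equals $\binom{n-1+k}{k}\sigma^{(k)}(a)$. So~\eqref{eq:small} gives
$|\sigma^{(k)}(a)|\le2\cdot16^n/z!$ for $k<z$.

The centers $y_k=n/2+k$, $0\le k<2\ell$, of the $\beta_k$ lie within distance
$9\ell$ of $a$. Since $|\sigma^{(z)}|\le2^z\|\gamma(a)\|_\infty$ everywhere,
Taylor's formula gives
\begin{equation}\label{eq:taylor}
  |\sigma(y_k)|\le\frac{C^p}{z!}+\frac{(18\ell)^z}{z!}\|\gamma(a)\|_\infty
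  \le\frac{C^p}{z!}+4^{-p}\|\gamma(a)\|_\infty .
\end{equation}
Here we used $z!\ge(z/e)^z$ and $18e\ell/z\le4^{-9}$.

For a bound in the other direction we use the stability of cardinal
interpolation, cf.~\cite{Sch}. By Poisson summation, the symmetric Toeplitz matrix
$[\beta_j(y_k)]$ has the symbol $\sum_{m\in\mathbb Z}\sinc^n(\xi/2+\pi m)$,
$|\xi|\le\pi$, where $\sinc t=\sin t/t$. The term $m=0$ is at least $(2/\pi)^n$.
Negative terms have arguments of modulus greater than $\pi$, so their moduli sum
to at most $4\pi^{-n}$. The symbol, and hence every eigenvalue, is at least
$2^{-n}$. Consequently
\[
  \max_k|\sigma(y_k)|\ge2^{-n}(2\ell)^{-1/2}\|\gamma(a)\|_\infty
  \ge2\cdot4^{-p}\|\gamma(a)\|_\infty .
\]
Together with~\eqref{eq:taylor}, this shows $\|\gamma(a)\|_\infty\le C^p/z!$ at
$\ell+1$ distinct integers $a\in[0,n]$.

\emph{Step 3: the jumps determine $c$.} Fix $j\ge\ell$ with $\max_i|c_{ij}|=1$. For
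integers $0\le a\le n$ and $0\le i<\ell$,
\[
  \binom n{a-i}=\binom{n+\ell}a\frac{n!}{(n+\ell)!}
  \prod_{k=0}^{i-1}(a-k)\prod_{k=i+1}^{\ell}(n-a+k).
\]
So $\gamma_j(a)=(-1)^a\binom{n+\ell}a h(a)$ with a polynomial $h$ of degree at most
$\ell$. The binomial factor lies in $[1,4^n]$. Lagrange interpolation at the
$\ell+1$ integers of Step~2 gives $|\gamma_j(a)|\le C^pp^\ell/z!$ for all
$0\le a\le n$. Finally,
$\sum_ic_{ij}t^i=(1-t)^{-n}\sum_a\gamma_j(a)t^a$, and the first $\ell$ coefficients
of $(1-t)^{-n}$ sum to at most $4^n$. Hence $1\le C^pp^\ell/z!$. This is false for
large $p$, because $z\ge p/9$ and $\ell\le10^{-9}p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The domain contains $\lfloor K/(2p)\rfloor^d\eqsim N/p^d$ non-overlapping cubes of
side $2p$, which we call \emph{cells}. The nodes and supports used in either
proposition fit into $2p$ consecutive elements. By translation, we place a copy in
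every cell and every direction. Different cells then use disjoint sets of nodes
and disjoint sets of entries.

Take the linear scheme of Lemma~\ref{lem:lin}. For one cell, set all other inputs
to zero and discard all other outputs. What remains is a scheme for a Kronecker
product of submatrices of the $W_\delta$. The non-zero quadrature weights affect
neither ranks nor supports.

(a) The submatrices $W_\delta[R\times R,X]$ have property $P(1/400,80)$. Indeed,
$\#J\le(\#R)^2/400$ implies $\#J\le\lfloor p/10\rfloor^2$. By
Proposition~\ref{prop:A}, $\mathcal K_J$ then has no non-zero element with at most
$q$ atoms. By the same proposition, its elements are determined by their $2p-1$
polynomial moments, so $\dim\mathcal K_J\le2p-1\le80q$. The Kronecker product has
$\eqsim p^{2d}$ inputs and outputs, with no more inputs than outputs.
Lemmas~\ref{lem:tensor} and~\ref{lem:phase} give
$\gtrsim p^{2d}(p^{2d}/S)^{1/\rho}$ updates per cell. We sum over the cells.

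(b) Apply the same argument to the transposed scheme and to the matrices
$W_\delta[\widetilde O,\widetilde X]^\top$. By Proposition~\ref{prop:B}, they
satisfy $\mathcal K_J=\{0\}$ whenever $\#J\le10^{-11}\#\widetilde X$. So they have
property $P(10^{-11},1)$. Loads and updates have exchanged their roles, which
gives the bound for $L$.

(c) In the setting of (a), some cell receives $\lesssim Tp^{2d}$ loads and updates.
Half of its inputs are therefore loaded at most $\rho$ times, for an integer
$\rho\eqsim T$. Lemma~\ref{lem:phase} gives $T\gtrsim(p^{2d}/S)^{1/\rho}$, and we
take logarithms. \qed

\begin{remark}\label{rem:generic}
Move the knots and keep the relative positions of the nodes in their elements. The
entries of the $W_\delta$ are then rational functions of the knots. Robustness
amounts to the non-vanishing of finitely many minors, and we have verified it at
the uniform mesh. So Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp} hold,
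with the same constants, for all meshes with simple interior knots outside a
proper algebraic subset.
\end{remark}

\section{Repeated accesses}\label{sec:repeat}

The single-pass assumption cannot be dropped from Corollary~\ref{cor:sharp}. One
can gather in some directions and scatter in others.

\begin{proposition}\label{prop:mixed}
For every integer $1\le k\le d/2$, there is an algorithm with
$S\lesssim p^{2d-4k}$ and $\Cost\lesssim p^{d+2k}N$.
\end{proposition}

\begin{proof}
Split the domain into $\lesssim N/p^d$ boxes with at most $p$ elements per
direction. A box has $\lesssim p^2$ nodes and active pairs per direction. Call
$k+1,\dots,d-k$ the middle directions; there are $m=d-2k$ of them. For each box,
and each choice of $o_1,\dots,o_k$ and $x_{d-k+1},\dots,x_d$, do the following.
\begin{enumerate}
\item For each tuple of middle nodes, sum
$\F(\mathbf x)\prod_{\delta\le k}W_\delta(o_\delta,x_\delta)$ over $x_1,\dots,x_k$.
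\item Apply $W_\delta$ to the resulting array, for one middle direction after
another.
\item For all $o_{d-k+1},\dots,o_d$, add the array, multiplied by
$\prod_{\delta>d-k}W_\delta(o_\delta,x_\delta)$, to the matrix.
\end{enumerate}
The arrays have $\lesssim p^{2m}$ entries, and each step costs
$\lesssim p^{2m+2k}$. There are $\lesssim p^{4k}$ choices, so a box costs
$\lesssim p^{2d+2k}$.
\end{proof}

For $k=1$, this attains the cost $p^{d+2}N$ of~\cite{BT} with $O(1)$ registers in
2D and $O(p^2)$ registers in 3D. Note that every repeated load is charged as one
operation, as is appropriate when $\F$ is tabulated.

These algorithms are optimal among those that only rearrange sums and products.
Regard the values $\F(\mathbf x)$, the weights, and the values of the trial and of
the test functions at the nodes in their supports as independent indeterminates.
We call an algorithm \emph{distributive} if it has no branches, uses only $+$,
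$\times$ and non-negative numerical constants, and produces~\eqref{eq:W} as a
polynomial identity. The indeterminates other than $\F(\mathbf x)$ remain freely
available. All algorithms constructed above are distributive, and so
is~\cite[Algorithm~1]{BT}. The next proof combines phases~\cite{HK} with the
counting of monomials, as in Jerrum and Snir~\cite{JS}.

\begin{theorem}\label{thm:distr}
Let $p\ge20$. Every distributive algorithm satisfies
$L\,U\,S\gtrsim p^{4d}N^2$, and hence $\Cost\gtrsim p^{2d}N/\sqrt S$. In
particular, Proposition~\ref{prop:mixed} is sharp in this class for every $k$.
\end{theorem}

\begin{proof}
Use the nodes and entries of one cell, as in the proof of
Theorem~\ref{thm:main}(a). There are at most $p^2$ nodes and at most $p^2$ pairs
per direction. Each of the $M\eqsim p^{4d}$ couples $(\mathbf x,\mathbf o)$
contributes one monomial to $\Ah(\mathbf o)$. Let $L'$ and $U'$ count the loads
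and updates of the cell. We claim $L'U'S\gtrsim p^{6d}$. This is clear if
$L'>M/2$, since $U'\gtrsim p^{2d}$. Otherwise, cut the algorithm into phases with
at most $\lfloor M/(2L')\rfloor$ of these updates each. At most $4L'U'/M$ cuts
are needed.

Trace each monomial back from an update of $\Ah(\mathbf o)$ to a load of
$\F(\mathbf x)$. For at most $M/2$ couples, both lie in the same phase. For each
other couple, some register at some cut holds a polynomial $G$ on this trace.
Then $G$ involves $\F(\mathbf x)$. Since nothing cancels, there is a monomial $w$,
free of $\F$, such that all monomials of $wG$ occur in $\Ah(\mathbf o)$.

We count the couples that one $G$ can serve. Let $\Gamma$ be the set of directions
in which the nodes occurring in $G$ do not all have the same coordinate. At most
$p^{2\#\Gamma}$ nodes of the cell occur in $G$. For $\delta\in\Gamma$, the monomial
$w$ contains no indeterminate of direction $\delta$, since that would fix
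$x_\delta$. So the trial and test factors of this direction occur in $G$, and $G$
determines $o_\delta$. This leaves at most $p^{2(d-\#\Gamma)}$ entries. Thus $G$
serves at most $p^{2d}$ couples.

It follows that $(4L'U'/M)\,S\,p^{2d}\ge M/2$, which is the claim. Summing over the
cells with the Cauchy--Schwarz inequality gives $LU\gtrsim(N/p^d)^2p^{6d}/S$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For exact single-pass assembling with maximally smooth splines on uniform meshes,
each factor saved over the naive cost $p^{3d}N$ must be paid for with the same
factor in local memory. This rate is achievable down to the cost $p^{d+2}N$ of
localized sum factorization. A single-pass algorithm of lower order needs memory of
higher order than $p^{2d-2}$.

The results describe the growth in $p$. The constants in the lower bounds are very
small, above all in Theorem~\ref{thm:main}(b), and they give no numerical
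prediction for the orders used in practice. The bounds do not cover approximate
assembling, or algorithms that use the global matrix as uncounted workspace.

Three questions remain. For $S>p^{2d-2}$ we have determined the number of loads
and updates, but not the number of arithmetic operations. We have not shown that
the exceptional set of meshes in Remark~\ref{rem:generic} is empty. Finally, we do
not know whether Theorem~\ref{thm:distr} extends to algorithms that are not
distributive; for these we only have Theorem~\ref{thm:main}.

\end{document}
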